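\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{Gaps and ties at the maximum of exponentially many\\ random walks in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ walks with steps $0$ or $1$ in a common space-time i.i.d.\ environment, at a time $T$ with $\log n\sim cT$. Let the step probability $W\in(0,1)$ be non-degenerate with $\BE|\log W|<\infty$, and let $I$ be the quenched rate function. We show that for all but countably many $c\in(0,I(1-))$ the gaps between the leading walks converge in distribution without normalization. This fails for constant $W$. For beta environments there are no exceptional $c$ and the limit is explicit. For the $\dbeta(\alpha,1-\alpha)$ environment the limiting gaps are the independent geometric variables of a GEM sample.
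\end{abstract}

\section{Introduction}

Let $X_{1:n}\le\dots\le X_{n:n}=M_n$ be the order statistics of an integer valued sample, and let
\[
G_{i:n}=X_{n+1-i:n}-X_{n-i:n},\qquad 1\le i<n,
\]
be its gaps, counted from the top. For independent and identically distributed (i.i.d.)\ variables with a geometric tail the distribution of the gaps oscillates as $n\to\infty$. More generally, Baryshnikov et al.~\cite{BES} showed that for an unbounded i.i.d.\ sequence the probability of a tie for the maximum can have no limit other than $0$.

Exchangeable samples can behave better. Pitman and Yakubovich \cite{PY16} found that for a $\GEM(\theta)$ sample $M_n-1$ is distributed as a sum of independent geometric variables $G_1,\dots,G_n$ with
\begin{equation}\label{eq:geom}
\BP[G_i=k]=\frac{i}{\theta+i}\Bigl(\frac{\theta}{\theta+i}\Bigr)^k,\qquad k=0,1,2,\dots,
\end{equation}
and later identified the summands with the gaps \cite{PY17}. For stick-breaking with general i.i.d.\ factors, known as the Bernoulli sieve, the gaps converge if the logarithm of the factor is non-lattice with finite mean \cite{GIR,PY19}. In these models the logarithms of the random tail probabilities form a random walk, so renewal theory applies.

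In this paper we treat a two-dimensional extension of the sieve, where that structure is absent. Let $\omega=(\omega_{t,x})_{(t,x)\in\BZ^2}$ be i.i.d.\ copies of a random variable $W$, called weights. We always assume
\begin{equation}\label{eq:ass}
0<W<1,\qquad \BE|\log W|<\infty,
\end{equation}
and put $p=\BE W$. Given $\omega$, a walk $(S_t)$ starts from $S_0=0$. From $S_t=x$ it steps to $x+1$ with probability $\omega_{t,x}$ and otherwise pauses at $x$. Fix an integer $T\ge0$ and observe the walk in one of two ways, labelled by $\iota$:
\[
X=S_T\quad(\iota=0),\qquad\qquad X=\text{the position at the $(T+1)$-st pause}\quad(\iota=1).
\]
Observing $n$ walks which are independent given $\omega$ produces an exchangeable sample $X_1,\dots,X_n$. For $\iota=1$ and $T=0$ the variables $1+X_i$ form a Bernoulli sieve, which is a $\GEM(\theta)$ sample if $W$ is $\dbeta(\theta,1)$.

The case $\iota=0$ is the standard model of many particles diffusing in a common medium, and the position of its maximum has been much studied. Barraquand and Corwin \cite{BC} proved that for uniform $W$ and $\log n\sim cT$, $2/5<c<1$, it has Tracy--Widom fluctuations. See \cite{BR} for sticky Brownian motions, \cite{DDP} for the regime where $\log n$ is of order $\sqrt T$, and \cite{Hass} for the physical background. These results do not say how many walks share the lead, or how far behind the others are, when $n$ is exponentially large. We know of no earlier answer to this question, even for uniform $W$.

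To state ours, let $I$ be the quenched rate function of the upper tail,
\[
I(v)=-\lim_{t\to\infty}t^{-1}\log\BP[S_t\ge vt\,|\,\omega],\qquad 0<v<1 .
\]
It is deterministic, convex, zero on $(0,p]$ and strictly increasing on $[p,1)$, see Section~\ref{sec:tails}. In particular it is differentiable outside a countable set. Let $Y_0=0$ and $Y_i=\sum_{k\le i}\varepsilon_k/k$, where the $\varepsilon_k$ are i.i.d.\ standard exponential variables.

\begin{thm}\label{thm:main}
Let $W$ be non-degenerate and satisfy \eqref{eq:ass}, let $\iota\in\{0,1\}$, and let $I$ be differentiable at $v\in(p,1)$. There is a stationary simple point process $N$ on $\BR$ of intensity $1/\mu$, where
\[
\mu=\iota I(v)+(1-\iota v)I'(v),
\]
with the following property. Whenever $n,T\to\infty$ so that
\begin{equation}\label{eq:regime}
\frac{\log n}{T}\to c:=\frac{I(v)}{1-\iota v},
\end{equation}
the finite-dimensional distributions of $(G_{i:n})_{i\ge1}$ converge to those of
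\begin{equation}\label{eq:limit}
G_i=N(Y_{i-1},Y_i],\qquad i\ge1,
\end{equation}
with $N$ independent of $(Y_i)$. If in addition $(M_n-m_n)/\sigma_n$ converges in distribution for some constants $m_n$ and $\sigma_n\to\infty$, then it converges jointly with the gaps, and the two limits are independent.
\end{thm}

As $v$ runs over $(p,1)$, the constant $c$ runs over $(0,I(1-))$ for $\iota=0$ and over $(0,\infty)$ for $\iota=1$. For general $W$ we say nothing about the countably many values of $c$ corresponding to possible corners of $I$. No smoothness or non-lattice condition is imposed, so $W$ may take just two values. For constant $W$ the conclusion is false, as we show in Section~\ref{sec:ties}. Thus the classical oscillations disappear exactly when the environment is random.

For beta environments $N$ can be identified. Write $\psi=\Gamma'/\Gamma$.

\begin{thm}\label{thm:beta}
Let $W$ be $\dbeta(\alpha,\beta)$. Then Theorem~\ref{thm:main} applies to every $v\in(p,1)$. Define $\lambda>0$ by
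\begin{equation}\label{eq:vlambda}
v=\frac{\psi'(\lambda)-\psi'(\lambda+\alpha)}{\psi'(\lambda)-\psi'(\lambda+\alpha+\beta)} .
\end{equation}
Then $N$ is the stationary renewal process whose spacings are distributed as minus the logarithm of a $\dbeta(\lambda,\alpha+\beta)$ variable if $\iota=0$, and of a $\dbeta(\lambda+\alpha,\beta)$ variable if $\iota=1$. In particular, the limiting gaps are independent with the $\GEM(\theta)$ distributions \eqref{eq:geom} in the two cases
\[
\iota=0,\quad\alpha+\beta=1,\quad\theta=\lambda;\qquad\qquad \iota=1,\quad\beta=1,\quad\theta=\alpha+\lambda .
\]
\end{thm}

For example, take $W$ uniform and $\iota=1$. For $T=0$ the gaps are exactly those of $\GEM(1)$. For $\log n\sim cT$ they converge to those of $\GEM(1+c^{-1/2})$.

The proof of Theorem~\ref{thm:main} has three ingredients. In Section~\ref{sec:ratios} we show that ratios of neighbouring tail probabilities converge at deterministic places. The maximum sits at a place selected by the environment, and in Section~\ref{sec:front} a reflection shows that this place is not atypical. Section~\ref{sec:size} contains the main step, which replaces the renewal theorem: multiplying $n$ by a constant has asymptotically no effect on the top of the sample. The theorems are then proved in Sections~\ref{sec:proof} and~\ref{sec:beta}.

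Throughout, $e_0=(1,0)$ and $e_1=(1,1)$ are the two space-time steps, the set $\{t\}\times\BZ$ is called \emph{level $t$}, and $(\tau_z\omega)_{z'}=\omega_{z+z'}$. For $w=(t,x)$ we write $w\to v$ if $t\to\infty$ and $x/t\to v$. The rising factorial is denoted by $(a)_k$.

\section{The tail probabilities}\label{sec:tails}

For $z=(t,x)$ and $w=(t',x')$ with $t\le t'$, let $Z(z,w)=Z(z,w;\omega)$ be the probability, given $\omega$, that a walk started from $x$ at time $t$ has $S_{t'}\ge x'$. If $t<t'$, the first and the last step give
\begin{align}
Z(z,w)&=\omega_zZ(z+e_1,w)+(1-\omega_z)Z(z+e_0,w),\label{eq:back}\\
Z(z,w)&=\omega_{w-e_1}Z(z,w-e_1)+(1-\omega_{w-e_1})Z(z,w-e_0).\notag
\end{align}
A function of $z$ obeying the recursion \eqref{eq:back} is called \emph{harmonic}. By \eqref{eq:back}, $Z(z,w)$ is non-decreasing in $x$. The map $(R_w\omega)_z=\omega_{w-z-e_1}$ is a measure preserving involution which exchanges the two recursions, so by induction
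\begin{equation}\label{eq:refl}
Z(z,z';\omega)=Z(w-z',w-z;R_w\omega).
\end{equation}

The existence of $I$ is well known \cite{RSY}, and we recall why \eqref{eq:ass} suffices. For $w=(t,x)$ with $0\le x\le t$ put $F(w)=-\BE\log Z(0,w)$, so that $0\le F(w)\le x\,\BE|\log W|$. Since $Z(0,w+w')\ge Z(0,w)Z(w,w+w')$, Kingman's theorem gives a deterministic limit along each rational ray, and this limit is convex in the slope. As $Z(0,(t,x))$ is monotone in both $t$ and $x$, it follows that for $0<v<1$
\begin{equation}\label{eq:LLN}
-t^{-1}\log Z(0,w)\to I(v)\quad\text{in $L^1$ as }w=(t,x)\to v .
\end{equation}
Unconditionally $S_t$ is binomial$(t,p)$. Hence $I=0$ on $(0,p]$, while $I>0$ on $(p,1)$ by Jensen's inequality. By convexity $I$ is strictly increasing on $[p,1)$.

\begin{lemma}\label{lem:sign}
Let $f$ be harmonic on the levels before $t$. If $\{x:f(t,x)>0\}$ is an interval, then the same holds on every earlier level. This is also true with ``right half-line'' in place of ``interval''. The empty set and $\BZ$ are allowed in both statements.
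\end{lemma}

\begin{proof}
The value $f(t-1,x)$ is positive if both $f(t,x)$ and $f(t,x+1)$ are, and is not positive if neither is. Both properties therefore pass from level $t$ to level $t-1$.
\end{proof}

Write $w\preceq w'$ if $w'-w=ie_1-je_0$ with integers $i,j\ge0$. Then, wherever the probabilities are positive,
\begin{equation}\label{eq:mlr}
Z((t,x),w')/Z((t,x),w)\quad\text{is non-decreasing in }x .
\end{equation}
It is enough to check this for $w'=w+e_1$ and $w'=w-e_0$. On the earlier of the levels of $w$ and $w'$, the function $Z(\cdot,w')-aZ(\cdot,w)$ is positive exactly on a right half-line for each $a>0$, so Lemma~\ref{lem:sign} applies.

\section{Ratios of tail probabilities}\label{sec:ratios}

Call $B:\BZ^2\to\BR$ a \emph{field} if $B(0)=0$ and $\re^B$ is harmonic and non-decreasing in $x$. Its increments
\[
b_z=B(z+(0,1))-B(z),\qquad u_z=B(z+e_1)-B(z),\qquad d_z=B(z)-B(z+e_0)
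\]
are non-negative and satisfy
\begin{equation}\label{eq:incr}
\re^{-u_z}=\omega_z+(1-\omega_z)\re^{-b_{z+e_0}},\qquad
\re^{d_z}=\omega_z\re^{b_{z+e_0}}+1-\omega_z,\qquad
b_z=u_z+d_{z+(0,1)} .
\end{equation}
In particular $u_z\le|\log\omega_z|$. A random field is \emph{stationary} if its increments are integrable and their joint law with $\omega$ is shift invariant. In that case $h(z)=\BE[B(z)|\CI]$, where $\CI$ is the invariant $\sigma$-field, is additive in $z$. We extend it to a linear function on $\BR^2$.

\begin{lemma}\label{lem:fields}
Let $B$ and $B'$ be jointly stationary fields.

\textup{(a)} Almost surely $h(1,y)\le I(y)$ for all $y\in(0,1)$.

\textup{(b)} If a.s.\ $h(0,1)=h'(0,1)$ and $B-B'$ is quasi-concave on every level, then $B=B'$ a.s.
\end{lemma}

\begin{proof}
(a) For $w=(t,x)$ with $0\le x\le t$, harmonicity and monotonicity give $1=\re^{B(0)}\ge Z(0,w)\re^{B(w)}$. Since $\omega$ is ergodic, it is independent of $\CI$. Hence $h(w)\le F(w)$, and \eqref{eq:LLN} gives the claim.

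(b) In the stationary sequence $(b_{t,x}-b'_{t,x})_{x\in\BZ}$ no negative term is followed later by a positive one. By Poincar\'e recurrence the sequence a.s.\ does not take both signs. Let $D_t$ be the event that it is non-negative. By \eqref{eq:incr}, $D_{t+1}\subset D_t$. These events have equal probabilities, so $D_0$ is a.s.\ invariant. Thus $b_0-b'_0$ has a fixed sign on each of two complementary invariant events, while $\BE[b_0-b'_0|\CI]=0$. So $b=b'$, and $B=B'$ by \eqref{eq:incr}.
\end{proof}

Put $B^w(z)=\log Z(z,w)-\log Z(0,w)$. Its limits as $w\to v$ are Busemann functions. For point probabilities in beta environments such limits were obtained by Bal\'azs et al.~\cite{BRS}, and for general directed polymers, under regularity conditions on the free energy, by Janjigian and Rassoul-Agha \cite{JR}; see also \cite{JRS}. We prove the version needed here, using weak limits in the manner of Damron and Hanson \cite{DH}.

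\begin{lemma}\label{lem:Bus}
Let $I$ be differentiable at $v\in(p,1)$. There is a stationary field $B(z)=B(z;\omega)$ such that for every $z$
\begin{equation}\label{eq:unif}
\BE\max_{w^-\preceq w\preceq w^+}|B^w(z)-B(z)|\to0\qquad\text{as }w^-,w^+\to v\text{ with }w^-\preceq w^+ .
\end{equation}
It satisfies $B(z+z';\omega)=B(z;\omega)+B(z';\tau_z\omega)$. The linear function $h(z)=\BE B(z)$ has $h(1,v)=I(v)$ and $h(0,1)=I'(v)$. Moreover, $b_z>0$ and $u_z>0$ a.s.
\end{lemma}

\begin{proof}
For fixed $z$ and $w\to v$, the increments $b^w_z,u^w_z,d^w_z$ of $B^w$ are eventually finite and obey \eqref{eq:incr}. By \eqref{eq:mlr} they are non-decreasing in $w$ for the order $\preceq$. Since
\[
\BE u^w_0=F(w)-F(w-e_1),\qquad \BE d^w_0=F(w-e_0)-F(w),
\]
the function $F$ is convex in the directions $e_0$ and $e_1$. Each of these differences therefore lies between the forward and backward difference quotients over $\lfloor\epsilon t\rfloor$ steps. Using \eqref{eq:LLN} and letting $\epsilon\to0$, we get
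\begin{equation}\label{eq:means}
\BE u^w_z\to \bar u:=I(v)+(1-v)I'(v),\qquad \BE d^w_z\to\bar d:=vI'(v)-I(v)\qquad(w\to v).
\end{equation}
By monotonicity, replacing $w$ by $w-e_0$ or $w-e_1$ changes each increment by $o(1)$ in $L^1$.

Take two sequences $w,w'\to v$. By \eqref{eq:means} the triples $(\omega,B^w,B^{w'})$ are tight, and by the last remark every limit point $(\omega,B,B')$ consists of jointly stationary fields. Domination gives $\BE u_0=\bar u$, and Fatou's lemma gives $\BE d_0\le\bar d$. Hence $\BE h(1,v)\ge v\bar u-(1-v)\bar d=I(v)$. By Lemma~\ref{lem:fields}(a), the line $y\mapsto h(1,y)$ a.s.\ supports $I$ at $v$. So $h(1,v)=I(v)$, $h(0,1)=I'(v)$ and $\BE d_0=\bar d$. The same holds for $B'$.

Passing to a subsequence and exchanging the names if necessary, assume that the level of $w$ does not exceed that of $w'$. On the level of $w$ the function $Z(\cdot,w)-aZ(\cdot,w')$ is positive exactly on an interval, for each $a>0$. By Lemma~\ref{lem:sign}, $B^w-B^{w'}$ is quasi-concave on earlier levels, and this property passes to $B-B'$. Lemma~\ref{lem:fields}(b) gives $B=B'$.

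Thus $B^w(z)-B^{w'}(z)\to0$ in probability for any two sequences. So $B^w(z)$ converges in probability to a function of $\omega$ which does not depend on the sequence, and the shift identity follows. The increments are non-negative and their means converge to the means of the limits, so they converge in $L^1$. Monotonicity in $w$ gives \eqref{eq:unif}.

Finally, \eqref{eq:incr} shows that $\{b_0=0\}\subset\{b_{e_0}=0\}$. This event is therefore a.s.\ invariant under the ergodic shift $\tau_{e_0}$. Since $\BE b_0=I'(v)>0$, it is null. Then $u_0>0$ by \eqref{eq:incr}.
\end{proof}

By construction, if $z$ and $z'$ lie on levels $\ge t$, then $B(z)-B(z')$ depends only on the weights on levels $\ge t$.

\section{The environment seen from the maximum}\label{sec:front}

Fix $v$ as in Lemma~\ref{lem:Bus} and a sequence of pairs $(n,T)$ satisfying \eqref{eq:regime}. Put $e=(\iota,1)$ and $w_m=(T,0)+me$. Then $w_m\preceq w_{m+1}$ and $h(e)=\mu$. For both values of $\iota$ we have $\BP[X\ge m|\omega]=Z(0,w_m)$ for $m\ge0$. Define
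\[
s(m)=\log\bigl(nZ(0,w_m)\bigr),\qquad Q=\max\{m:s(m)\ge0\},\qquad\hat\omega=R_{w_Q}\omega .
\]
Thus $Q$ is the upper $1/n$ quantile of the random distribution, and $\hat\omega$ is the environment seen backwards from it. By \eqref{eq:refl},
\begin{equation}\label{eq:sB}
s(m-k)-s(m)=B^{w_m}(ke;R_{w_m}\omega).
\end{equation}
By \eqref{eq:LLN}, the strict monotonicity of $I$ and a diagonal argument, there are deterministic intervals $J_n=[m^-,m^+]$ with $w_{m^\pm}\to v$ such that $s(m^-)\to+\infty$ and $s(m^+)\to-\infty$ in probability. In particular $\BP[Q\in J_n]\to1$.

\begin{lemma}\label{lem:contig}
For each $\epsilon>0$ there are $\epsilon'>0$ and $n_0$ such that $\BP[\hat\omega\in A]\le\epsilon$ whenever $n\ge n_0$ and $\BP[\omega\in A]\le\epsilon'$.
\end{lemma}

\begin{proof}
Put $a_m=-B^{w_m}(-e)$ and $a^*=\max_{m\in J_n}a_m$. The involution $R_{w_m}$ preserves $s(m)$ and exchanges $a_m$ with $s(m)-s(m+1)$. Hence for $\delta>0$
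\[
\BP[Q=m,\ \hat\omega\in A,\ a_m\ge\delta]=\BP[\omega\in A,\ 0\le s(m)<a_m,\ s(m)-s(m+1)\ge\delta].
\]
As $s$ is non-increasing, the event on the right occurs for at most $1+a^*/\delta$ values of $m\in J_n$. Summing over $m$ gives
\[
\BP[\hat\omega\in A]\le\BP[Q\notin J_n]+\BP\Bigl[\min_{m\in J_n}a_m<\delta\Bigr]+\BE\bigl[(1+a^*/\delta)\one_A\bigr].
\]
By Lemma~\ref{lem:Bus}, both $a^*$ and $\min a_m$ converge in $L^1$ to $-B(-e)>0$. So the second term is eventually small if $\delta$ is small, and the third is then controlled by uniform integrability.
\end{proof}

Lemma~\ref{lem:contig}, \eqref{eq:unif} and \eqref{eq:sB} show that for every $k\in\BZ$
\begin{equation}\label{eq:local}
s(Q-k)-s(Q)-B(ke;\hat\omega)\to0\quad\text{in probability.}
\end{equation}
We have $0\le s(Q)<s(Q)-s(Q+1)$, and $B(ke)\to\pm\infty$ a.s.\ as $k\to\pm\infty$. Using the lemma again, we see that for every $K$
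\begin{equation}\label{eq:tight}
s(Q)\quad\text{and}\quad\max\{|m-Q|:|s(m)|\le K\}\quad\text{are tight,}
\end{equation}
where $\max\emptyset=0$.

\section{Changing the sample size}\label{sec:size}

A change of one weight multiplies all the distant tail probabilities by nearly the same factor, so it imitates a change of $n$. We first show that these factors leave no non-trivial invariants.

Let $H=\re^B$ and $P_t(x)=\BP[S_t=x|\omega]$, with $P_t=0$ for $t<0$. Let $W'$ be an independent copy of $W$, and let $\omega^z$ be $\omega$ with $\omega_z$ replaced by $W'$. For $z=(t,x)$ put
\[
q_z=P_t(x)\bigl(H(z+e_1)-H(z+e_0)\bigr),\qquad\Delta_z=\log\bigl(1+(W'-\omega_z)q_z\bigr).
\]
Harmonicity gives $0\le\omega_zq_z\le P_t(x)H(z)$ and $\sum_xP_t(x)H(t,x)=1$ for $t\ge0$. Therefore
\begin{equation}\label{eq:qsum}
\sum_x\omega_{t,x}\,q_{t,x}\le1,
\end{equation}
and $\Delta_z$ is finite.

\begin{lemma}\label{lem:liouville}
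Let $W$ be non-degenerate. Let $g(\omega,r)$ be measurable and differentiable in $r\in\BR$, with $g$, $g'=\partial_rg$ and the Lipschitz constant of $g'$ in $r$ uniformly bounded. Suppose that for each $z$, almost surely
\begin{equation}\label{eq:inv}
g(\omega^z,r)=g(\omega,r+\Delta_z)\qquad\text{for all }r .
\end{equation}
Then $g(\omega,\cdot)$ is a.s.\ constant.
\end{lemma}

The proof separates two cases. If all distant weights have little influence, we use Bessel's inequality as in the variance bound of Newman and Piza \cite{NP}. Otherwise we produce arbitrarily small periods of $g$, following the idea of essential values of a cocycle \cite{Sch}.

\begin{proof}
\emph{The influence of one level.} Let $\CF_t$ be generated by the weights on levels $<t$. For $t\ge0$ and $z$ on a level $\ge0$ put $A_t(z)=\sum_xP_t(x)H((t,x)+z)$. Since $A_t(0)=1$,
\[
\log A_t(z)=B(z;\tau_{(t,0)}\omega)+\Lambda(z)-\Lambda(0),\qquad
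\Lambda(z)=\log\sum_xP_t(x)H\bigl((0,x);\tau_{(t,0)+z}\omega\bigr).
\]
The variable $\Lambda(z)$ is integrable, and its conditional law given $\CF_t$ does not depend on $z$. Consequently
\begin{equation}\label{eq:insert}
\BE[\log A_t(z)|\CF_t]=h(z).
\end{equation}
Put $\rho_t=A_t(e_1)\ge1$. By \eqref{eq:insert} the sequence $\rho_t$ is tight. Define
\[
\pi_t(x)=P_t(x)H(t+1,x+1)/\rho_t,\qquad \eta_t(x)=q_{t,x}/\rho_t=\pi_t(x)\bigl(1-\re^{-b_{t+1,x}}\bigr).
\]
Then $\pi_t$ is a probability vector, so $\sum_x\eta_t(x)\le1$. Both $\pi_t$ and $\eta_t$ are determined by $P_t$ and the ratios of $H$ on level $t+1$. Hence \emph{they do not depend on the weights on level $t$}.

We have $1/\rho_t=\sum_x\pi_t(x)\re^{-u_{t,x}}$. Also $u_{t,x}\le(1-\re^{-b_{t+1,x}})|\log\omega_{t,x}|$, by \eqref{eq:incr} and the convexity of $y\mapsto-\log(1-(1-\omega_{t,x})y)$ on $[0,1]$. So Jensen's inequality gives $\log\rho_t\le\sum_x\eta_t(x)|\log\omega_{t,x}|$, and \eqref{eq:insert} yields
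\begin{equation}\label{eq:lower}
\BE\Bigl[\sum_x\eta_t(x)\Bigm|\CF_t\Bigr]\ge\kappa:=\frac{h(e_1)}{\BE|\log W|}>0 .
\end{equation}
Let $\zeta_t=\max_x\eta_t(x)$.

\smallskip
\emph{Case 1: $\zeta_t\to0$ in probability.} Then also $\max_xq_{t,x}\to0$ in probability. Choose $a>0$ such that $W$ conditioned on $W\ge a$ is non-degenerate. Let $\one_z$ be the indicator of $\{\omega_z\ge a,\ W'\ge a\}$, and put
\[
\xi_z=\BE[(\omega_z-W')\one_z|\omega_z],\qquad\nu_z=\tfrac12\BE[(\omega_z-W')^2\one_z|\omega_z],\qquad V_t=\sum_xq_{t,x}\nu_{t,x}.
\]
The $\xi_z$ are i.i.d., centred and bounded, and $\BE\nu_0>0$. By \eqref{eq:qsum}, $V_t\le1/a$. By \eqref{eq:lower} and $q_{t,x}\ge\eta_t(x)$, we have $\BE[V_t|\CF_t]\ge\kappa\,\BE\nu_0$.

Fix $r$ and omit it from the notation. Let $\chi$ be $\CF_{t_0}$-measurable with $|\chi|\le1$. For $z$ on a level $t\ge t_0$, exchanging $\omega_z$ and $W'$ gives
\[
\BE[\chi g\,\xi_z]=\tfrac12\BE\bigl[\chi\,(g(\omega^z)-g(\omega))(W'-\omega_z)\one_z\bigr].
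\]
By \eqref{eq:inv} and the bounds on $g$,
\[
g(\omega^z)-g(\omega)=g'(\omega)(W'-\omega_z)q_z+O\bigl(q_z\min(1,q_z)\bigr)
\]
with a deterministic constant. Summing over the level and using \eqref{eq:qsum}, we obtain
\[
\Sigma_t:=\sum_{x=0}^t\BE[\chi g\,\xi_{t,x}]=\BE[\chi g'V_t]+o(1),\qquad t\to\infty .
\]
The inequalities of Cauchy--Schwarz and Bessel give $\sum_t\Sigma_t^2/(t+1)<\infty$, so $\liminf_t|\Sigma_t|=0$. On the other hand, $\BE[|g'|\,|\CF_t]\to|g'|$ in $L^1$ and $V_t$ is bounded, so
\[
\liminf_{t\to\infty}\BE[\chi g'V_t]\ge\kappa\,\BE\nu_0\,\BE|g'|-a^{-1}\BE\bigl|\chi g'-|g'|\bigr| .
\]
The last term can be made arbitrarily small by the choice of $t_0$ and $\chi$. Hence $\BE|g'|=0$ for every $r$, as required.

\smallskip
\emph{Case 2: for some $\epsilon>0$, $\BP[\zeta_t>\epsilon]>\epsilon$ for infinitely many $t$.} We claim that for each integer $k\ge1$ there is $\delta_k>0$ such that the event
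\[
E_\ell=\{\delta_k\le\eta_\ell(y)\le1/k\text{ for some }y\}
\]
has probability at least $\epsilon/2$ for infinitely many $\ell$.

Put $D(t,y)=H(t,y+1)-H(t,y)\ge0$. Harmonicity gives
\begin{equation}\label{eq:dual}
D(t,y)=\omega_{t,y+1}D(t+1,y+1)+(1-\omega_{t,y})D(t+1,y).
\end{equation}
Take $t$ with $\BP[\zeta_t>\epsilon]>\epsilon$. The variable
\[
\tilde\zeta=\max_x\frac{P_t(x)\,D(t+2k+1,x+k)}{A_t(2k+1,k+1)}
\]
has the same law as $\zeta_t$, by stationarity of the ratios of $H$ and their independence of $P_t$. Let $x$ be its least maximizer, which does not depend on the weights on levels $t,\dots,t+2k$. Let $\gamma$ be the minimum of $\min(\omega_z,1-\omega_z)$ over $z\in[t,t+2k]\times[x,x+k+1]$. Then $\gamma>0$ has a law not depending on $t$.

Put $\ell=t+k$. For $x\le y\le x+k$, keeping a single path in each of the two recursions, the second being \eqref{eq:dual}, gives
\[
P_\ell(y)\ge\gamma^kP_t(x),\qquad D(\ell+1,y)\ge\gamma^kD(t+2k+1,x+k).
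\]
Also $\rho_\ell\le A_t(2k+1,2k+1)$, because $H$ is non-decreasing in the directions $(0,1)$ and $e_1$. Hence
\[
\eta_\ell(y)=\frac{P_\ell(y)D(\ell+1,y)}{\rho_\ell}\ge\gamma^{2k}\,\tilde\zeta\,\frac{A_t(2k+1,k+1)}{A_t(2k+1,2k+1)},\qquad x\le y\le x+k .
\]
The last ratio is at most $1$, and by \eqref{eq:insert} its logarithm has mean $-kI'(v)$. So for some $\delta_k>0$ not depending on $t$, these $k+1$ values of $\eta_\ell$ are all at least $\delta_k$ with probability at least $\epsilon/2$. Their sum is at most $1$, so one of them is at most $1/k$. This proves the claim.

Choose $a>0$ with $\varkappa:=\BP[|W-W'|\ge a]>0$, and then $K$ with $\BP[\rho_\ell>K]\le\epsilon\varkappa/4$ for all $\ell$. Let $k>K$. Let $y^*$ be the least $y$ witnessing $E_\ell$, with $y^*=0$ outside $E_\ell$, and put $z^*=(\ell,y^*)$. Since $E_\ell$ and $y^*$ do not depend on the weights on level $\ell$, the environment $\omega^{z^*}$ has the same law as $\omega$. It agrees with $\omega$ on levels $<\ell$. Approximating $g(\cdot,r)$ by $\CF_{t_0}$-measurable functions therefore gives, for each $r$,
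\begin{equation}\label{eq:far}
\BE|g(\omega^{z^*},r)-g(\omega,r)|\to0,\qquad\ell\to\infty .
\end{equation}
For infinitely many $\ell$, with probability at least $\epsilon\varkappa/4$ the shift $\Delta_{z^*}$ lies in the compact set
\[
C_k=\{y\in\BR:a\delta_k\le|\re^y-1|\le K/k\}.
\]
Enumerate the rationals as $r_1,r_2,\dots$. By \eqref{eq:inv} and \eqref{eq:far}, the variable
\[
\min_{y\in C_k}\sum_i2^{-i}|g(\omega,r_i+y)-g(\omega,r_i)|,
\]
which does not depend on $\ell$, vanishes with probability at least $\epsilon\varkappa/4$. When it vanishes, $g(\omega,\cdot)$ has a period in $C_k$.

The bound $\epsilon\varkappa/4$ does not depend on $k$. So with positive probability $g(\omega,\cdot)$ has a period in $C_k$ for infinitely many $k$. These periods are non-zero and tend to $0$, so $g(\omega,\cdot)$ is then constant. By \eqref{eq:inv}, the event that $g(\omega,\cdot)$ is constant is a.s.\ unchanged by resampling any weight. By Kolmogorov's zero-one law it has probability $1$.
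\end{proof}

We return to the sample. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a standard Poisson process independent of $\omega$, and put
\[
X_{(i)}(r)=\max\{m\ge0:s(m)+r>\log\Gamma_i\}.
\]
The sample can be built from i.i.d.\ uniform variables as $X_i=\max\{m:Z(0,w_m)>U_i\}$. For fixed $j$ the vector $(nU_{i:n})_{i\le j}$ converges in total variation to $(\Gamma_i)_{i\le j}$. So we may replace the $j$ largest sample values by $X_{(1)}(0),\dots,X_{(j)}(0)$. The parameter $r$ multiplies the sample size by $\re^r$. For arbitrary functions $f_n$ with $|f_n|\le1$ define
\begin{equation}\label{eq:Psi}
\Psi_n(\omega,r)=\BE\bigl[f_n(X_{(1)}(r),\dots,X_{(j)}(r))\bigm|\omega\bigr].
\end{equation}

\begin{lemma}\label{lem:size}
If $W$ is non-degenerate, then $\BE\Psi_n(\omega,r)-\BE\Psi_n(\omega,0)\to0$ for every $r$.
\end{lemma}

\begin{proof}
The vector $(\log\Gamma_i-r)_{i\le j}$ has density $\exp(\sum_iy_i+jr-\re^{y_j+r})$ on $\{y_1<\dots<y_j\}$. Differentiating it shows that the first two $r$-derivatives of $\Psi_n$ are bounded by a constant depending only on $j$. So every subsequence has a further subsequence along which $\Psi_n(\cdot,r)$ converges weakly$^*$ in $L^\infty$, for all $r$, to some $g(\cdot,r)$. The bounds on first and second differences at rational points pass to the limit. Hence $g$ has a version with the regularity required in Lemma~\ref{lem:liouville}, and it suffices to check \eqref{eq:inv}.

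For $z=(t,x)$ and $w$ on a later level, $Z(0,w)$ is affine in $\omega_z$ with slope $P_t(x)(Z(z+e_1,w)-Z(z+e_0,w))$. So by \eqref{eq:unif}
\[
\max_{m\in J_n}|s(m;\omega^z)-s(m;\omega)-\Delta_z|\to0\quad\text{in probability.}
\]
Compare $X_{(i)}(r)$ computed in $\omega^z$ with $X_{(i)}(r+\Delta_z)$ computed in $\omega$. With probability tending to $1$ both lie in $J_n$. They can then differ only if $\log\Gamma_i$ is within $o(1)$ of one of the points $s(m)+r+\Delta_z$. By \eqref{eq:tight}, and since $\log\Gamma_i$ is independent of these points and has a bounded density, this has probability $o(1)$. Thus
\[
\Psi_n(\omega^z,r)-\Psi_n(\omega,r+\Delta_z)\to0\quad\text{in }L^1 .
\]
Along the subsequence, the first term converges weakly$^*$ to $g(\omega^z,r)$. The second converges weakly$^*$ to $g(\omega,r+\Delta_z)$, as one sees by rounding $\Delta_z$ to a fine grid and using the Lipschitz bound. This proves \eqref{eq:inv}.
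\end{proof}

\section{Gaps in a general environment}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_{\omega,y}$ be the point process with the points $y+B(ke;\omega)$, $k\in\BZ$. By Lemma~\ref{lem:Bus} its spacings form a positive stationary ergodic sequence with mean $\mu$. Define $N$ as $N_{\omega,y}$ under the probability measure
\[
\mu^{-1}\one_{\{0\le y<-B(-e;\omega)\}}\,\BP(d\omega)\,dy .
\]
By the Palm inversion formula, $N$ is stationary with intensity $1/\mu$.

Let $f$ be a function of $j-1$ gaps with $|f|\le1$, and put
\[
\Phi(\omega,y)=\BE\bigl[f\bigl(N_{\omega,y}(\log\Gamma_i,\log\Gamma_{i+1}],\ i<j\bigr)\bigm|\omega\bigr].
\]
Let $\bar\Phi$ be the corresponding expectation for $N$. The variables $\log(\Gamma_{i+1}/\Gamma_i)$ are independent exponentials with rates $i$, so by stationarity $\bar\Phi=\BE f(G_1,\dots,G_{j-1})$ with $G_i$ as in \eqref{eq:limit}. We have $\Phi(\omega,y)=\Phi(\tau_{ke}\omega,y+B(ke;\omega))$. Cutting $[0,L]$ at the points $-B(-ke)$ and applying Birkhoff's theorem therefore gives
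\begin{equation}\label{eq:erg}
\frac1L\int_0^L\Phi(\omega,y)\,dy\to\bar\Phi\quad\text{a.s.\ as }L\to\infty .
\end{equation}

Let $\varphi$ be Lipschitz with $|\varphi|\le1$, let $\sigma_n\to\infty$, and put $\varphi_n(x)=\varphi((x-m_n)/\sigma_n)$. In \eqref{eq:Psi} take
\[
f_n(x_1,\dots,x_j)=\varphi_n(x_1)f(x_1-x_2,\dots,x_{j-1}-x_j).
\]
If $\Gamma_j<n\re^r$, then $X_{(i)}(r)-X_{(i+1)}(r)$ is the number of $m$ with $s(m)+r\in(\log\Gamma_i,\log\Gamma_{i+1}]$. Moreover $X_{(1)}(r)-Q$ is tight. So \eqref{eq:local} and \eqref{eq:tight} give, for each $r$,
\[
\Psi_n(\omega,r)-\varphi_n(Q)\,\Phi(\hat\omega,s(Q)+r)\to0\quad\text{in probability.}
\]
By Lemma~\ref{lem:size} and bounded convergence, for each fixed $L$
\[
\BE\Psi_n(\omega,0)=\BE\Bigl[\varphi_n(Q)\,\frac1L\int_0^L\Phi(\hat\omega,s(Q)+r)\,dr\Bigr]+o(1).
\]
Deleting $s(Q)$ changes the inner average by at most $2\min(1,s(Q)/L)$. Let $n\to\infty$ and then $L\to\infty$. By \eqref{eq:tight}, \eqref{eq:erg} and Lemma~\ref{lem:contig},
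\[
\BE\Psi_n(\omega,0)-\bar\Phi\,\BE\varphi_n(Q)\to0 .
\]
For $\varphi=1$ this is the convergence of the gaps. For $f=1$ it shows that $\BE\varphi_n(Q)-\BE\varphi_n(M_n)\to0$, and the general case then gives the asymptotic independence.
\end{proof}

Note that $\BE G_i=1/(i\mu)$, so the mean gaps are always those of a $\GEM(1/\mu)$ sample. The limit is also an equilibrium for infinitely many walks seen from their leader.

\begin{corollary}\label{cor:stat}
Under the assumptions of Theorem~\ref{thm:main} with $\iota=0$, place walks at $0$, $-G_1$, $-G_1-G_2,\dots$ and let them make one step in a common independent environment. The new gaps have the same joint law as $(G_i)$.
\end{corollary}

\begin{proof}
Both $(n,T)$ and $(n,T+1)$ satisfy \eqref{eq:regime}. The $j$ largest positions after a step are determined by the moves of the walks at or above the $j$-th largest position before it. In the limit configuration these walks are finite in number, so the one-step transition passes to the limit.
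\end{proof}

See \cite{RA} for equilibria of this kind when the particles move independently.

\section{Gaps in a beta environment}\label{sec:beta}

The stationary fields used below are known from Thiery \cite{Thi} and Bal\'azs et al.~\cite{BRS}, and the formula for $I$ from \cite{BC,BRS}. We recall the construction and identify these fields with ours. We use the fact \cite[Lemma~2.6]{BRS} that the right side of \eqref{eq:vlambda} is a continuous decreasing bijection from $(0,\infty)$ onto $(p,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
For $\lambda>0$ take independent gamma variables $\gamma_\lambda,\gamma_\alpha,\gamma_\beta$ with the indicated shapes. Then
\[
\re^{-b}=\frac{\gamma_\lambda}{\gamma_\lambda+\gamma_\alpha+\gamma_\beta}\quad\text{and}\quad W=\frac{\gamma_\alpha}{\gamma_\alpha+\gamma_\beta}
\]
are independent, with the $\dbeta(\lambda,\alpha+\beta)$ and $\dbeta(\alpha,\beta)$ laws. The first two formulas in \eqref{eq:incr} turn them into
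\[
\re^{-u}=\frac{\gamma_\lambda+\gamma_\alpha}{\gamma_\lambda+\gamma_\alpha+\gamma_\beta},\qquad\re^{-d}=\frac{\gamma_\lambda}{\gamma_\lambda+\gamma_\alpha}.
\]
These are independent, with the $\dbeta(\lambda+\alpha,\beta)$ and $\dbeta(\lambda,\alpha)$ laws, and $u+d=b$.

Now suppose that the $b_{t+1,x}$, $x\in\BZ$, are i.i.d.\ copies of $b$, independent of the weights on level $t$. Then the variables $b_{t,x}=u_{t,x}+d_{t,x+1}$ are again i.i.d.\ copies of $b$. Kolmogorov's extension theorem yields a stationary field $B^\lambda$ in which the weights on each level are independent of all weights and increments on later levels. Its increments of each type are i.i.d.\ along a level, so
\[
h^\lambda(1,y)=y\,\psi(\lambda+\alpha+\beta)-\psi(\lambda+\alpha)+(1-y)\psi(\lambda).
\]

Let $I$ be differentiable at $v\in(p,1)$. The slope $\psi(\lambda+\alpha+\beta)-\psi(\lambda)$ takes all positive values, so we can choose $\lambda$ to make it equal to $I'(v)$. Lemma~\ref{lem:sign}, applied to $Z(\cdot,w)-a\re^{B^\lambda}$ with $w\to v$, shows that $B-B^\lambda$ is quasi-concave on each level. By Lemma~\ref{lem:fields}(b), $B=B^\lambda$.

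Hence $h^\lambda(1,v)=I(v)$, while $h^{\lambda'}(1,v)\le I(v)$ for all $\lambda'$ by Lemma~\ref{lem:fields}(a). So $\partial_\lambda h^\lambda(1,v)=0$, which is \eqref{eq:vlambda}. Thus $I'$ agrees with a continuous function of $v$ wherever it exists in $(p,1)$. Being convex, $I$ is differentiable on all of $(p,1)$.

For $\iota=0$ the spacings of $N_{\omega,y}$ are the i.i.d.\ variables $b_{0,k}$. For $\iota=1$ they are the variables $u_{ke_1}$, and their independence follows from this claim: for all $k\ge0$ and $(t,x)$, the variables
\[
b_{t,y}\quad(y<x),\qquad u_{(t,x)+ie_1}\quad(0\le i<k)
\]
are independent. The claim holds for $k=0$. If it holds for $k$ and $(t+1,x+1)$, then the variables $u_{t,y},d_{t,y}$ with $y\le x$ and $u_{(t,x)+ie_1}$ with $1\le i\le k$ are all independent. The sums $b_{t,y}=u_{t,y}+d_{t,y+1}$ with $y<x$ do not involve $u_{t,x}$, which gives the claim for $k+1$ and $(t,x)$.

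So $N$ is the stated renewal process. In the two special cases its spacings are exponential with rate $\theta$, and $N$ is a Poisson process. Its counts in consecutive intervals of independent lengths $\varepsilon_i/i$ are independent with the distributions \eqref{eq:geom}, as in \cite[Lemma~2]{PY16}.
\end{proof}

\begin{remark*}
By \cite[Corollary~1.6]{PY19}, the limit in Theorem~\ref{thm:beta} is that of a Bernoulli sieve with beta factors. So by \cite[Corollary~1.4]{PY19}, the two listed cases are the only beta environments with independent limiting gaps.

For uniform $W$ one finds $I(v)=1/(\lambda^2+(\lambda+1)^2)$ and $1-v=\lambda^2I(v)$. For $\iota=1$ this gives $c=\lambda^{-2}$, which is the example in the introduction. For $\iota=0$ and $2/5<c<1$, Theorem~\ref{thm:main} shows that the Tracy--Widom limit of \cite[Corollary~5.8]{BC} is independent of the limiting gaps.
\end{remark*}

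\section{Number of maximal values}\label{sec:ties}

Let $L_n$ be the number of sample values equal to $M_n$.

\begin{thm}\label{thm:ties}
Let $W$ satisfy \eqref{eq:ass}, let $\iota\in\{0,1\}$, and let $I$ be differentiable at $v\in(p,1)$. Then $L_n$ converges in distribution along every sequence satisfying \eqref{eq:regime} if and only if $W$ is non-degenerate. In that case
\[
\BP[L_n=k]\to\frac{\BE\bigl(1-\re^{-B(e)}\bigr)^k}{k\mu},\qquad k=1,2,\dots .
\]
For the $\dbeta(\alpha,\beta)$ environment this limit equals $\dfrac{(\beta+(1-\iota)\alpha)_k}{k\mu\,(\lambda+\alpha+\beta)_k}$.
\end{thm}

\begin{proof}
Let $W$ be non-degenerate. By Theorem~\ref{thm:main}, $L_n$ converges in distribution to $\min\{i:G_i>0\}$. This equals $k$ exactly when the first positive point of $N$ lies in $(Y_{k-1},Y_k]$. That point has density $\BP[B(e)>y]/\mu$ at $y>0$, and
\[
\BP[Y_{k-1}<y\le Y_k]=\re^{-y}(1-\re^{-y})^{k-1}.
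\]
Integration gives the first formula, and Theorem~\ref{thm:beta} gives the second.

Now let $W$ be constant. Lemma~\ref{lem:Bus} did not use non-degeneracy, and it gives $B(ke)=k\mu$. Fix $y\in\BR$, choose $m=m(T)$ with $w_m\to v$, and put $n=\lceil\re^y/Z(0,w_m)\rceil$. Then \eqref{eq:regime} holds, and $s(m-k)\to y+k\mu$ for each $k$ by \eqref{eq:sB}. Therefore
\[
\BP[L_n=1]\to(1-\re^{-\mu})\sum_{k\in\BZ}\exp\bigl(y+k\mu-\re^{y+k\mu}\bigr).
\]
This periodic function of $y$ is not constant, since its Fourier coefficients are proportional to the non-zero numbers $\Gamma(1+2\pi\mathrm{i}l/\mu)$, $l\in\BZ$. Alternating between two suitable values of $y$ gives a sequence along which $L_n$ has no limit.
\end{proof}

\end{document}
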